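# Gaussian Diffusion on Bounded-Degree Graphs: Sharp Denoising Thresholds and a Barrier for Low-Order Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral graph diffusion rests on the premise that isotropic noise on the adjacency matrix prevents a diffusion model from learning sparse graphs. We examine this premise for permutation-invariant data on $n$-vertex graphs of bounded degree, without node features. For data with $e^{o(n\log n)}$ isomorphism classes, we determine the Bayes denoising curve to leading order. An edge becomes recoverable at signal-to-noise ratio $2\ell\log n$, where $\ell$ is its load in an ideal packing of spanning trees. We then consider denoisers of order $k$, which are sums of arbitrary functions of $k$-vertex submatrices. On planar data, a bounded-order denoiser that needs no training comes within $\eta n\log n$ of the Bayes loss, for any fixed $\eta>0$. On the relabellings of one $\Delta$-regular graph of logarithmic girth, with $\Delta\ge3$, the best loss at order $n^{o(1)}$ is asymptotically $\Delta/2$ times the Bayes loss. For connected vertex-transitive graphs of degree $\Delta$ with no $\Delta$-clique, bounded order is asymptotically sufficient if and only if the graphs are hyperfinite. The lower bounds are unconditional for this class of denoisers.

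## 1 Introduction

A score-based graph generator adds Gaussian noise to an adjacency matrix and learns to remove it [1]. Luo, Mo and Pan [2] argued that this noise is unsuitable for sparse graphs, because it floods the absent edges and leaves almost no signal for the network. They proposed the Graph Spectral Diffusion Model (GSDM), which diffuses the eigenvalues instead. Their analysis compares two upper bounds on reconstruction error, so it does not show that adjacency diffusion faces any obstruction.

We ask whether there is an obstruction, and for which graphs. The question already arises for a training set of one graph $H$. Vertex names carry no meaning, so the data distribution is that of a random relabelling of $H$. The spectrum is then constant and spectral diffusion has nothing to learn. An adjacency denoiser, however, must locate a hidden spanning copy of $H$ in a Gaussian matrix.

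We show that the difficulty of this task depends on how the density of small subgraphs compares with the density of the whole graph. In a large grid, small patches are nearly as dense as the grid, and a local rule is nearly optimal. In a regular graph of large girth, small subgraphs are forests. The graph then becomes statistically visible long before any low-order network can see it.

Our contributions, all for bounded degree, are as follows.

- **The Bayes curve.** For data with $e^{o(n\log n)}$ isomorphism classes, we express the denoising error at every noise level through edge loads (Theorem 1).
- **A denoiser without training.** One explicit rule recovers the edges that lie in sufficiently dense small subgraphs. It is nearly optimal for all planar, and more generally all hyperfinite, data (Theorem 2).
- **A matching barrier.** Below the threshold set by the densest small subgraph, denoisers of order up to $n^\delta$ recover a vanishing part of the graph (Theorem 3). This gives the exact loss at logarithmic girth and the dichotomy for vertex-transitive graphs with no $\Delta$-clique (Corollaries 2 and 3).
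- **Independence from the objective.** When the whole graph is denser than its small subgraphs by a constant factor, no low-order drift of linear energy can follow the forward marginals, however it was trained (Theorem 4).

These results concern the training loss and the intermediate marginals. They do not exclude a sampler that leaves the Gaussian path and reaches the data by another route, and they are not lower bounds for arbitrary deep networks.

## 2 Related Work

**Barriers for diffusion.** Ghio, Dandi, Krzakala and Zdeborová [3] identified first-order phase transitions as an obstacle to diffusion sampling. Montanari and Vu [4] connected the failure of diffusion to computational gaps in denoising, for sparse low-rank matrices. Jamadandi, Keriven and Roumy [5] showed that Erdős–Rényi graphs are approximate fixed points of discrete graph diffusion with certain graph neural networks.

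**Planted subgraphs.** Recovery thresholds are known for particular spanning graphs, including Hamiltonian cycles [6] and nearest-neighbour rings [7]. Mossel et al. [8] studied all-or-nothing transitions for subgraphs planted in $G(n,p)$. The closest result to Theorem 1 is that of Lee, Pernice, Rajaraman and Zadik [9]. They obtain the error curve from a densest-subgraph decomposition, under a density assumption that excludes bounded degree. Yu, Zadik and Zhang [10] treat detection of an arbitrary subgraph by constant-degree polynomials. To our knowledge, neither the Bayes curve for general spanning graphs of bounded degree nor the estimation barrier below was previously known.

**Tools.** Edge loads are the ideal loads of Thorup [11]. Our denoiser class is a vertex version of low coordinate degree [12]. The lower bound builds on the cumulant method of Schramm and Wein [13], in the dual form used by Sohn and Wein [14]. Cumulants of random permutations were studied by Féray [15], and were applied to low-degree bounds by Even, Giraud and Verzelen [16]. We prove the version that we need. A direct second-moment bound would lose a factor of two in the threshold. We avoid this loss by capping the likelihood ratio and revealing a small closed set of vertices.

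## 3 Preliminaries

### 3.1 Notations

Graphs are simple, have vertex set $V=[n]$, and have maximum degree at most a fixed $\Delta$. We identify a graph with its edge set and with its indicator vector in $\mathbb R^{\binom n2}$. Thus $|X|$ is the number of edges and $\|X\|^2=|X|$. The rank $\operatorname{rk}F$ of an edge set is the number of edges in a spanning forest of $F$. It is a submodular function.

A *data law* is a permutation-invariant distribution on such graphs. The *orbit law* of $H$ is the law of $\pi H$ for a uniform permutation $\pi$. We write $\operatorname{Ent}$ for entropy, with natural logarithms. Constants $C$ may change from line to line and depend only on parameters declared fixed.

A graph is *$(\eta,k)$-hyperfinite* if deleting at most $\eta n$ edges leaves components with at most $k$ vertices. A sequence of graphs is *hyperfinite* if, for each $\eta>0$, a single $k$ works for all its members.

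### 3.2 Score-based Diffusion on Adjacency Matrices

After rescaling and a change of time, the variance-preserving and variance-exploding models both observe
$$Y_t=tX+W_t,\qquad t\ge0,$$
where $X$ is the data, $W$ is an independent Brownian motion, and $t$ is the signal-to-noise ratio [17]. Put $m_t(y)=\mathbb E[X\mid Y_t=y]$. The score is $(m_t(y)-y)/t$, and $dY_t=m_t(Y_t)\,dt+dB_t$ for a Brownian motion $B$. A learned sampler replaces $m$ by a denoiser $f$.

Throughout, $t=2\tau\log n$. The risk and the likelihood-weighted training loss are
$$R_f(\tau)=\mathbb E\|X-f_t(Y_t)\|^2,\qquad 
\mathcal L(f)=\frac12\int_0^\infty\mathbb E\|X-f_t(Y_t)\|^2dt=\log n\int_0^\infty R_f(\tau)\,d\tau .$$
The Bayes risk $R_m$ is nonincreasing, and the I-MMSE identity [18] states that
$$I(X;Y_t)=\log n\int_0^\tau R_m(s)\,ds,\qquad \mathcal L(m)=\operatorname{Ent}(X).\tag{1}$$
The *excess loss* is
$$\mathcal L(f)-\mathcal L(m)=\tfrac12\int_0^\infty\mathbb E\|f_t(Y_t)-m_t(Y_t)\|^2dt .$$
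This is the weighted score-matching error. Whenever Girsanov's theorem applies, it is also the relative entropy of the exact path law with respect to the learned one.

## 4 Methodology

Section 4.1 introduces the graph parameters that govern the problem. Section 4.2 defines the denoisers, and Section 4.3 states the main results. All proofs are in Appendix A.

### 4.1 Edge Loads

**Definition 1 (Loads).** An edge set $F$ is *$\tau$-dense* if
$$\operatorname{rk}F-\operatorname{rk}F'\le\tau|F\setminus F'|\quad\text{for all }F'\subseteq F .$$
The *load* $\ell(e)$ of an edge of $H$ is the least $\tau$ for which $e$ lies in a $\tau$-dense subgraph of $H$. The *local load* $\ell_k(e)$ is defined in the same way using subgraphs with at most $k$ vertices. The *local arboricity* is
$$a_K(H)=\max\{|F|/\operatorname{rk}F:\ \emptyset\ne F\subseteq H,\ F\text{ spans at most }K\text{ vertices}\}.$$

Every edge set is $1$-dense, so $\ell\le\ell_k\le1$ for $k\ge2$. Informally, each unit of rank costs $\log n$ nats to locate, and each edge supplies $\tau\log n$ nats of evidence.

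**Lemma 1.** Unions of $\tau$-dense sets are $\tau$-dense, and so are their connected components. Moreover,
$$\Phi_H(\tau):=\min_{F\subseteq H}\big(\operatorname{rk}F+\tau|H\setminus F|\big)=\sum_{e\in H}\min\{\tau,\ell(e)\}.$$
In particular, $\sum_e\ell(e)=\operatorname{rk}H$.

### 4.2 Low-Order Denoisers

**Definition 2 (Order).** A denoiser has *order $k$* if, at each time, each coordinate has the form
$$f_{ij}(y)=\sum_{U\ni i,j,\ |U|\le k}g_{ij,U}(y_U).$$
Here $y_U$ is the submatrix on $U$, and the $g_{ij,U}$ are arbitrary functions that are square-integrable under the law of $Y_t$.

These functions may depend on the data law and need not be equivariant or efficiently computable. Order $2D+2$ contains every network whose outputs are polynomials of degree $D$ in arbitrary entrywise features, whatever its width.

**Definition 3 (The witness denoiser).** Fix $k\ge2$, and put $\epsilon=(\log n)^{-1/3}$ and $\sigma=(1-3\epsilon)\tau$. Let $G_t$ be the graph of pairs with $Y_{t,ij}\ge(1-\epsilon)t$. A *witness* for $ij$ is a connected $\sigma$-dense subgraph of $G_t$ that contains $ij$ and has at most $k$ vertices. Let $N_{ij}$ count the witnesses. Let $J=J(k,\Delta)$ bound the number of connected subgraphs on at most $k$ vertices that contain a given edge of a graph of maximum degree $\Delta$. Define
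$$f^{(k)}_{ij}=1-\prod_{s=1}^J\Big(1-\frac{N_{ij}}s\Big).$$

This denoiser is equivariant, has order $kJ$, and can be evaluated in time $n^{k+O(1)}$. It does not depend on the data law.

### 4.3 Theoretical Analysis

**Theorem 1 (Bayes curve).** Suppose that the isomorphism class of $X$ has entropy $o(n\log n)$. Then, uniformly in $\tau\ge0$,
$$I(X;Y_t)=\big(\mathbb E\,\Phi_X(\tau)+o(n)\big)\log n .$$
Moreover,
$$\int_0^\infty\Big|R_m(\tau)-\mathbb E\,\#\{e\in X:\ell(e)>\tau\}\Big|\,d\tau=o(n).$$

**Remark 1.** The hypothesis holds for every training set of size $e^{o(n\log n)}$ with random relabelling. The theorem says that exact diffusion generates the edges in increasing order of load, up to the stated error.

**Theorem 2 (Local recovery).** For fixed $k\ge2$ and every data law,
$$\mathcal L(f^{(k)})\le\Big(\mathbb E\sum_{e\in X}\ell_k(e)+o(n)\Big)\log n .$$
If every graph in the support is $(\eta,k)$-hyperfinite, the excess loss of $f^{(k)}$ is at most $(\eta+o(1))\,n\log n$.

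**Theorem 3 (Low-order barrier).** Fix $a\ge1$ and $0<\tau_0<1/a$. There are constants $\delta,C_0>0$ such that the following holds for large $n$. Let $k\le n^\delta$, and suppose that every graph in the support of the data law satisfies $a_{C_0k}\le a$. Then every denoiser of order $k$ satisfies, for $0<\tau\le\tau_0$,
$$\mathbb E\langle X,f_t(Y_t)\rangle\le n^{1/2-\delta}\big(\mathbb E\|f_t(Y_t)\|^2\big)^{1/2}.\tag{2}$$
Consequently, $R_f(\tau)\ge\mathbb E|X|-n^{1-2\delta}$ on this range, and
$$\mathcal L(f)\ge\tau_0\big(\mathbb E|X|-n^{1-2\delta}\big)\log n .$$

**Remark 2.** The zero denoiser has risk $\mathbb E|X|$, so low-order networks gain almost nothing over it in this range. The threshold is matched by Theorem 2 on edge-transitive graphs. Indeed, a subgraph attaining $a_k$ is $(1/a_k)$-dense, and an automorphism moves it onto any edge. Hence $\ell_k(e)\le1/a_k$ for every $e$.

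One might try to avoid the barrier by learning a different drift with the same marginals. The next result rules this out within the class.

**Theorem 4 (The forward marginals cannot be followed).** Fix $M>0$, $b>a\ge1$ and $1/b<\tau_1<\tau_2<1/a$. Put $t_i=2\tau_i\log n$, and take $\delta,C_0$ from Theorem 3 with $\tau_0=\tau_2$. Let $k\le n^\delta$, and let $X$ have the orbit law of a graph $H$ with $|H|\ge bn$ and $a_{C_0k}(H)\le a$. Suppose that $f$ has order $k$, that
$$d\widehat Y_t=f_t(\widehat Y_t)\,dt+dB_t,\qquad\widehat Y_0=0,$$
and that $\mathbb E\|f_t(Y_t)\|^2$ and $\mathbb E\|f_t(\widehat Y_t)\|^2$ are at most $Mn$ for $t\le t_2$. Then, for large $n$,
$$\sup_{t_1\le t\le t_2}d_{\rm TV}(\widehat Y_t,Y_t)\ge c,$$
where $c>0$ depends only on the fixed parameters.

The energy condition has the natural scale, since $\|m_t\|^2\le\Delta n/2$.

## 5 Consequences for Graph Families

### 5.1 Planar Graphs

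**Corollary 1.** For every data law on bounded-degree graphs that exclude a fixed minor, $f^{(k)}$ has excess loss at most $(Ck^{-1/2}+o(1))\,n\log n$, with $C$ independent of $k$.

Thus there is no leading-order barrier for grids or other planar graphs. The same untrained rule is nearly optimal for paths and for grids. A small relative excess loss therefore does not certify that the topology has been learned.

### 5.2 Regular Graphs

**Corollary 2.** Let $X$ have the orbit law of a $\Delta$-regular graph $H$, and let $2\le k=n^{o(1)}$.

1. If $\Delta\ge3$ and $H$ has girth at least $c\log n$ for a fixed $c>0$, then the least loss at order $k$ is $(\Delta/2+o(1))\,n\log n$. Entrywise thresholding attains it.
2. If $\Delta\ge4$, then for almost every $\Delta$-regular $H$ the least loss at order $k$ is at least $(\Delta/3-o(1))\,n\log n$.

In both cases $\mathcal L(m)=(1+o(1))\,n\log n$. The Bayes risk is $|H|-o(n)$ for fixed $\tau<2/\Delta$, and $o(n)$ for fixed $\tau>2/\Delta$.

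In case 1, the graph becomes recoverable at $t=(4/\Delta)\log n$, while low-order networks must wait until $t=2\log n$. To leading order, their loss equals the entropy of an Erdős–Rényi graph of the same density.

**Remark 3 (Comparison with GSDM).** For these data the exact spectral denoiser is constant. Combining its output with the eigenvectors of a randomly relabelled training copy gives an exact sample. Corollary 2 therefore separates spectral diffusion from low-order adjacency diffusion. The separation concerns fitting the training distribution, not generating new graphs.

### 5.3 A Dichotomy

Let $\operatorname{gap}_k(H)$ be the infimum of the excess loss over denoisers of order $k$, for the orbit law of $H$, divided by $n\log n$.

**Corollary 3.** Let $H_n$ be connected vertex-transitive graphs of fixed degree $\Delta\ge3$ with no clique on $\Delta$ vertices, and let $n\to\infty$. Then
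$$\lim_{k\to\infty}\limsup_{n\to\infty}\operatorname{gap}_k(H_n)=0
\quad\Longleftrightarrow\quad (H_n)\text{ is hyperfinite}.$$

## 6 Conclusion

At the leading order of the loss, sparsity alone does not obstruct Gaussian adjacency diffusion. Bounded-degree planar graphs admit a nearly optimal local denoiser. An obstruction does appear, for all denoisers of order up to $n^\delta$, when a graph is denser by a constant factor than all its small subgraphs. It remains open whether the local loads give the optimal bounded-order loss for every bounded-degree graph. The lower-order terms of the loss, which matter for the quality of planar samples, also remain to be determined.

## References

[1] J. Jo, S. Lee, S. J. Hwang. Score-based generative modeling of graphs via the system of stochastic differential equations. ICML, 2022.

[2] T. Luo, Z. Mo, S. J. Pan. Fast graph generation via spectral diffusion. arXiv:2211.08892.

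[3] D. Ghio, Y. Dandi, F. Krzakala, L. Zdeborová. Sampling with flows, diffusion, and autoregressive neural networks from a spin-glass perspective. PNAS, 2024.

[4] A. Montanari, V. Vu. Computational bottlenecks for denoising diffusions. Preprint, 2025.

[5] A. Jamadandi, N. Keriven, A. Roumy. When edge independence fails: joint graph diffusion with latent sociability priors. arXiv:2610.13765.

[6] V. Bagaria, J. Ding, D. Tse, Y. Wu, J. Xu. Hidden Hamiltonian cycle recovery via linear programming. Oper. Res., 2020.

[7] J. Ding, Y. Wu, J. Xu, D. Yang. Consistent recovery threshold of hidden nearest neighbor graphs. IEEE Trans. Inf. Theory, 2021.

[8] E. Mossel, J. Niles-Weed, Y. Sohn, N. Sun, I. Zadik. Sharp thresholds in inference of planted subgraphs. COLT, 2023.

[9] D. Lee, F. Pernice, A. Rajaraman, I. Zadik. The fundamental limits of recovering planted subgraphs. COLT, 2025.

[10] X. Yu, I. Zadik, P. Zhang. Counting stars is constant-degree optimal for detecting any planted subgraph. COLT, 2024.

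[11] M. Thorup. Fully-dynamic min-cut. Combinatorica, 2007.

[12] D. Kunisky. Low coordinate degree algorithms I. Ann. Statist., 2025.

[13] T. Schramm, A. S. Wein. Computational barriers to estimation from low-degree polynomials. Ann. Statist., 2022.

[14] Y. Sohn, A. S. Wein. Sharp phase transitions in estimation with low-degree polynomials. STOC, 2025.

[15] V. Féray. Weighted dependency graphs. Electron. J. Probab., 2018.

[16] B. Even, C. Giraud, N. Verzelen. Computational barriers for permutation-based problems, and cumulants of weakly dependent random variables. Preprint, 2025.

[17] A. Montanari. Sampling, diffusions, and stochastic localization. Preprint, 2023.

[18] D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inf. Theory, 2005.

[19] N. Alon, P. Seymour, R. Thomas. A separator theorem for nonplanar graphs. J. Amer. Math. Soc., 1990.

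[20] N. Alon, S. Hoory, N. Linial. The Moore bound for irregular graphs. Graphs Combin., 2002.

[21] S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. Bull. Amer. Math. Soc., 2006.

[22] N. Wormald. Models of random regular graphs. Surveys in Combinatorics, 1999.

[23] W. Mader. Minimale $n$-fach kantenzusammenhängende Graphen. Math. Ann., 1971.

## Appendix A: Proof Details

### A.1 Proof of Lemma 1 and an Embedding Bound

Let $F_1,F_2$ be $\tau$-dense, and let $F'\subseteq F_1\cup F_2$. By submodularity,
$$\operatorname{rk}(F'\cup F_1)-\operatorname{rk}F'\le\operatorname{rk}F_1-\operatorname{rk}(F_1\cap F')\le\tau|F_1\setminus F'|.$$
Adding $F_2$ in the same way proves the claim about unions. The claim about components follows because rank is additive over components.

Hence $F_\tau=\{e:\ell(e)\le\tau\}$ is the largest $\tau$-dense set. Every minimizer in the definition of $\Phi_H$ is $\tau$-dense, as one sees by comparing it with its subsets. So it lies in $F_\tau$, and the density of $F_\tau$ shows that $F_\tau$ is also a minimizer. The right derivative of $\Phi_H$ is therefore $|H\setminus F_\tau|$. Integrate from $\Phi_H(0)=0$, and note that $\Phi_H(1)=\operatorname{rk}H$. ∎

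For $S\subseteq V$, call the vertices outside $S$ *free*. Let $\beta$ be a set of pairs, none inside $S$. Suppose that it has $v$ free vertices and $c$ components that avoid $S$. Define $r_S(\beta)=v-c$, which is its rank after contracting $S$.

**Lemma 2.** If $\pi$ fixes $S$ pointwise and uniformly permutes the $n'$ free vertices, then
$$\mathbb P(\beta\subseteq\pi H)\le(e^2\Delta/n')^{r_S(\beta)}.$$

*Proof.* Growing a spanning forest shows that there are at most $(n')^c\Delta^{v-c}$ embeddings of $\beta$ that fix $S$. There are $(n')_v\ge(n'/e)^v$ injections of its free vertices. Finally, $v\le2(v-c)$. ∎

### A.2 Proof of Theorem 1

Conditioning on the isomorphism class lowers $I(X;Y_t)$ by at most the entropy of that class. It therefore suffices to prove the first formula uniformly over orbit laws $X=\pi H$.

*Upper bound.* For $F\subseteq H$, the Gaussian capacity bound gives
$$I(X;Y_t)\le\operatorname{Ent}(\pi F)+I(X;Y_t\mid\pi F)\le\operatorname{Ent}(\pi F)+\tau|H\setminus F|\log n .$$
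The graph $(V,F)$ has $n-\operatorname{rk}F$ components, and at most $n/s$ of them have more than $s$ vertices. The others fall into at most $T_s$ isomorphism types, where $T_s$ depends only on $s$. Components of one type can be permuted by automorphisms, and $\log j!\ge j\log n-n$. Hence
$$\operatorname{Ent}(\pi F)=\log\frac{n!}{|\operatorname{Aut}(V,F)|}\le\Big(\operatorname{rk}F+\frac ns\Big)\log n+T_sn .$$
Let $s\to\infty$ slowly and minimize over $F$.

*Lower bound.* Let $X'$ be an independent copy of $X$. Since $|X'|=|X|$,
$$I(X;Y_t)=-\mathbb E\log\mathbb E_{X'}\exp\langle X'-X,Y_t\rangle .$$
With $F=X\cap X'$,
$$\langle X'-X,Y_t\rangle\le-t|X\setminus F|+\sum_{e\in X'\setminus X}W_{t,e}+\sum_{e\in X}|W_{t,e}| .$$
Apply Jensen's inequality to the noise outside $X$, and then Lemma 2 with $S=\emptyset$. This gives
$$-I(X;Y_t)\le|H|\sqrt t+\log\sum_{F\subseteq H}(e^2\Delta/n)^{\operatorname{rk}F}\,n^{-\tau|H\setminus F|}.$$
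There are $2^{O(n)}$ terms, so for $\tau\le1$,
$$I(X;Y_t)\ge\Phi_H(\tau)\log n-O(n\sqrt{\log n}).$$
The bound extends to $\tau>1$, because $I$ is nondecreasing and $\Phi_H$ is constant there. In particular, every data law satisfies
$$\operatorname{Ent}(X)\ge\big(\mathbb E\operatorname{rk}X-o(n)\big)\log n.\tag{3}$$

*The risk.* Put $h(\tau)=\mathbb E\,\#\{e\in X:\ell(e)>\tau\}$. By (1) and Lemma 1, the primitives of $R_m$ and $h$ differ uniformly by at most $\zeta n$, where $\zeta\to0$. Both functions are nonincreasing and $O(n)$, and $h$ vanishes on $[1,\infty)$. Thus $\int_1^\infty R_m\le2\zeta n$. Averaging over $[\tau-\sqrt\zeta,\tau]$ gives
$$R_m(\tau)\le h(\tau-\sqrt\zeta)+2\sqrt\zeta\,n\qquad(\tau\ge\sqrt\zeta).$$
So $\int_0^1(R_m-h)_+=O(\sqrt\zeta\,n)$. Since $|\int_0^1(R_m-h)|\le\zeta n$, the result follows. ∎

### A.3 Proof of Theorem 2

Condition on $X$, and call an edge of $G_t\setminus X$ *false*. Each non-edge of $X$ enters $G_t$ with probability at most $n^{-(1-\epsilon)^2\tau}$. Each edge of $X$ is missing from $G_t$ with probability at most $n^{-\epsilon^2\tau}$. These events are independent.

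Let $F$ be a connected $\sigma$-dense graph with a bounded number of vertices. Consider copies of $F$ in $G_t$ whose true edges form a prescribed subset $F'\subsetneq F$. The graph $(V(F),F')$ has
$$1+\operatorname{rk}F-\operatorname{rk}F'\le1+\sigma|F\setminus F'|$$
components. The expected number of these copies is therefore at most
$$Cn^{1+\sigma|F\setminus F'|}\,n^{-(1-\epsilon)^2\tau|F\setminus F'|}\le Cn^{1-\epsilon\tau}.\tag{4}$$

Call a pair *spoiled* if one of its witnesses contains a false edge. At a spoiled pair, the squared error is at most $CN_{ij}^{2J}$. This is at most $C$ times the number of $(2J+1)$-tuples of witnesses for $ij$ whose first member contains a false edge. By Lemma 1, the union of such a tuple is a connected $\sigma$-dense graph of bounded size with a false edge. Each union arises from boundedly many pairs and tuples. By (4), spoiled pairs contribute at most $Cn^{1-\epsilon\tau}$ to the risk.

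An unspoiled non-edge has no witness, so its output is $0$. An unspoiled edge has at most $J$ witnesses, so its output is $\mathbf 1\{N_{ij}\ge1\}$. If $\ell_k(ij)\le\sigma$, it has a witness unless one of at most $k^2$ specified true edges is missing. Thus, given $X$, the risk is at most
$$\#\{e:\ell_k(e)>(1-3\epsilon)\tau\}+Cn^{1-\epsilon^2\tau}.$$
Its integral over $\tau$ is at most
$$(1-3\epsilon)^{-1}\sum_e\ell_k(e)+\frac{Cn}{\epsilon^2\log n}=\sum_e\ell_k(e)+o(n).$$
This proves the first claim.

Now suppose that deleting at most $\eta n$ edges from $X$ leaves a graph $X_0$ whose components have at most $k$ vertices. For $e\in X_0$, the local load $\ell_k(e)$ is at most the load of $e$ in $X_0$. For the other edges it is at most $1$. By Lemma 1,
$$\sum_e\ell_k(e)\le\operatorname{rk}X_0+\eta n\le\operatorname{rk}X+\eta n .$$
Combine this with (1) and (3). ∎

### A.4 Proof of Theorem 3

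By conditioning on the isomorphism class and applying Cauchy–Schwarz, it suffices to treat $X=\pi H$. Fix constants $\tau_0<\sigma_1<\sigma_2<1/a$.

**Step 1: Capping the likelihood ratio.** A non-edge entry has law $Q=N(0,t)$. An edge entry has law $N(t,t)$, whose density with respect to $Q$ is $L(y)=e^{y-t/2}$. Write
$$N(t,t)=(1-\omega)P+\omega P',\qquad \frac{dP}{dQ}=L_*=\frac{\min\{L,n^{\sigma_1}\}}{1-\omega},$$
where $P$ and $P'$ are probability measures. Under $N(t,t)$, the variable $\log L$ is Gaussian with mean $\tau\log n$ and variance $2\tau\log n$. Hence, uniformly for $\tau\le\tau_0$,
$$\omega\le\mathbb P(L>n^{\sigma_1})\le n^{-c}$$
for a constant $c\in(0,1]$. Using $1/L_*\le1/L+1$ and $\mathbb E_Q[1/L]=e^t$, we also have
$$\chi_0:=\mathbb E_Q(L_*-1)^2\le2n^{\sigma_1},\qquad
\chi_1:=\mathbb E_P(1-1/L_*)^2\le n^{2\sigma_1}.\tag{5}$$

Generate the observation as follows. Mark each edge of $H$ independently with probability $\omega$. Draw the entries of marked edges from $P'$, and those of unmarked edges from $P$.

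**Step 2: Enclosing the marked edges.** Call $S\subseteq V$ *closed* if
$$r_S(\beta)\ge\sigma_2|\beta|$$
for every $\beta\subseteq H$ that spans at most $k$ vertices and has no edge inside $S$.

**Lemma 3.** There are constants $C_0,c'>0$ with the following property. If $a_{C_0k}(H)\le a$, one can choose a closed set $S$, depending only on the marks and containing the endpoints of all marked edges, such that $\mathbb E|S|=O(n^{1-c'})$ and either $S=V$ or $|S|\le n/2$.

*Proof.* Let $S_0$ be the set of endpoints of marked edges, and put $\theta=1-a\sigma_2>0$. Call a connected vertex set *rich* if at least a fraction $\theta$ of it lies in $S_0$.

There are at most $n(e\Delta)^s$ connected sets of size $s$. Each is rich with probability at most $2^{\Delta s}\omega^{\theta s/2}$. For large $n$, the expected number of rich sets of size $s$ is therefore at most $n^{1-c's}$, where $c'=c\theta/4$. Put $s_0=\lceil2/c'\rceil$ and $C_0=1+\Delta s_0$. Except with probability $O(1/n)$, no rich set has more than $s_0$ vertices. Take $S=V$ on the exceptional event.

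Otherwise, start with $S=S_0$. While $S$ is not closed, choose a violating $\beta$ and add its vertices to $S$. Both $r_S$ and size are additive over the pieces of $\beta$ that are connected through free vertices, so we may choose $\beta$ to be one such piece. It must touch $S$, since otherwise $r_S(\beta)=\operatorname{rk}\beta\ge|\beta|/a$. Thus the step adds exactly $r_S(\beta)<\sigma_2|\beta|$ vertices, and at least $|\beta|$ edges, to one component of $H[S]$.

Writing $e(U)$ for the number of edges inside $U$, every component $U$ of $H[S]$ therefore always satisfies
$$|U\setminus S_0|\le\sigma_2\,e(U).$$
If $|U|\le C_0k$, then $e(U)\le a|U|$, so $U$ is rich and $|U|\le s_0$. Initially all components are rich. A step that starts with components of size at most $s_0$ creates one of size at most $k+\Delta ks_0=C_0k$. By induction, all components remain rich.

The final set is thus contained in the union of the rich sets, whose expected size is $O(n^{1-c'})$. If $|S|>n/2$, replace $S$ by $V$. This at most doubles its size. ∎

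Edges touching $S$ contribute at most
$$(\Delta\,\mathbb E|S|)^{1/2}\big(\mathbb E\|f\|^2\big)^{1/2}\tag{6}$$
to $\mathbb E\langle X,f\rangle$. To treat the other edges, assume $S\ne V$. Condition on the marks, on $\pi|_S$, and on all entries of $Y_t$ inside $\pi S$. After renaming vertices, $\pi$ fixes $S$ and is uniform on the $n'\ge n/2$ free vertices.

Let $\Omega$ be the set of pairs not inside $S$. Given $X$, the entries in $\Omega$ are independent, with law $P$ on edges and $Q$ on non-edges. The denoiser still has order $k$ in these entries. Steps 3 and 4 take place under this conditioning.

Put $M(\beta)=\mathbb P(\beta\subseteq X)$ for $\beta\subseteq\Omega$. If $\beta$ spans at most $k$ vertices and $M(\beta)>0$, then closedness applies to an embedded copy of $\beta$. Lemma 2 then gives
$$M(\beta)\le C^{|\beta|}n^{-\sigma_2|\beta|}.\tag{7}$$

**Step 3: Cumulants.** Fix a pair $e$ of free vertices. Let $\Gamma_s$ consist of the sets $\gamma\subseteq\Omega$ of size $s$ for which $\gamma\cup\{e\}$ spans at most $k$ vertices. Let $\kappa_\gamma$ be the joint cumulant of $X_e$ and $(X_g)_{g\in\gamma}$. Regard these variables as $s+1$ slots, even when $e\in\gamma$. Then
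$$\kappa_\gamma=\sum_{\mathcal B}(-1)^{|\mathcal B|-1}(|\mathcal B|-1)!\prod_{B\in\mathcal B}M(B),\tag{8}$$
where $\mathcal B$ ranges over partitions of the slots, and $M(B)$ refers to the set of pairs in $B$. By Lemma 2, $\kappa_\emptyset=M(\{e\})\le C/n$.

**Lemma 4.** If $k\le n^{1/5}$ and $1\le s\le k^2$, then
$$\max_{\gamma\in\Gamma_s}|\kappa_\gamma|\le(Cs)^{Cs}n^{-\sigma_2s},\qquad
\sum_{\gamma\in\Gamma_s}|\kappa_\gamma|\le\frac{(Cs)^{Cs}}n .$$

*Proof.* The first bound follows from (7) and (8). The second needs cancellation.

Put $z=1/n'$. Let $V_B$ be the set of free vertices of a block $B$, and let $v_B=|V_B|$. Möbius inversion over the partitions $\rho$ of $V_B$ gives
$$M(B)=\frac1{(n')_{v_B}}\sum_\rho\mu(\rho)\hom(B,\rho),\qquad
\mu(\rho)=\prod_{R\in\rho}(-1)^{|R|-1}(|R|-1)! .$$
Here $\hom(B,\rho)$ counts the maps $V_B\to V\setminus S$ that are constant on the parts of $\rho$ and, extended by the identity on $S$, send every pair of $B$ to an edge of $H$. We also expand
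$$\frac1{(n')_{v_B}}=z^{v_B}\prod_{x\in V_B}\ \sum_{j\ge0}\big(z\,\#\{y\in V_B:y<x\}\big)^j .$$
A term of this product chooses, for each $x$, a finite sequence of *arrows* from $x$ to smaller vertices of $V_B$. Each arrow has weight $z$.

Substitute both expansions into (8). The resulting series converges absolutely. Each term links the free vertices of $\gamma\cup\{e\}$ through the free–free pairs, the parts of the partitions $\rho$, and the arrows. It thereby partitions these vertices into connected classes.

Let $\mathcal P$ be a partition of these vertices into at least two classes that splits no free–free pair of $\gamma\cup\{e\}$. Sum the terms whose links all stay inside classes of $\mathcal P$. In this sum, each $M(B)$ is replaced by the product of the moments of its restrictions to the classes. This is because $\hom$, $\mu$ and the arrow weights all factor. The sum is therefore a joint cumulant of two or more independent nonempty groups of variables, so it vanishes. By induction on refinement, the terms whose partition is exactly $\mathcal P$ also sum to zero. Hence only connected terms contribute to $\kappa_\gamma$.

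We now bound the connected terms in absolute value. Suppose that $\gamma\cup\{e\}$ has $v\le2s+2$ free vertices. There are at most $(n')^{v-2}(Cs)^{Cs}$ ways to choose these vertices and the free endpoints of each slot. Fix these choices, the partition $\mathcal B$, and a partition $\rho_B$ for each block. Let $r_B$ be $v_B$ minus the number of classes formed by the free–free pairs of $B$ together with $\rho_B$.

Summing over the endpoints in $S$ of the slots of $B$ gives
$$z^{v_B}\sum\hom(B,\rho_B)\le\Delta^{|B|}z^{r_B}.$$
Indeed, each class has $n'$ choices of root, and each slot then has at most $\Delta$ choices for its other endpoint.

Connectivity requires at least $v-1-\sum_Br_B$ arrows. There are at most $(2s+2)^{2j}$ systems of $j$ arrows, and $(2s+2)^2z\le1/2$ for large $n$. So the sum over arrows, together with the factors above, is at most $(Cs)^{Cs}z^{v-1}$.

Finally, $\sum_{\rho_B}|\mu(\rho_B)|=v_B!$ and $\sum_Bv_B\le2s+2$. The sums over $\mathcal B$ and the $\rho_B$ thus cost another factor $(Cs)^{Cs}$. Since $(n')^{v-2}z^{v-1}=z$, summing over $v$ completes the proof. ∎

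**Step 4: A dual certificate.** For $g\in\Omega$, define
$$\psi_g=\begin{cases}L_*(Y_{t,g})-1,&X_g=0,\\ 1-1/L_*(Y_{t,g}),&X_g=1.\end{cases}$$
In both cases, multiplying the conditional law of $Y_{t,g}$ by $\psi_g$ gives the signed measure $P-Q$. Set
$$\psi^\gamma=\prod_{g\in\gamma}\psi_g,\qquad u_e=\sum_{s\ge0}\ \sum_{\gamma\in\Gamma_s}\kappa_\gamma\psi^\gamma .$$

Let $h$ be a summand of $f_e$ in Definition 2. For $x\in\{0,1\}^\Omega$, let $F(x)$ be the mean of $h$ when the entries are independent, with law $P$ where $x_g=1$ and law $Q$ elsewhere. These means are finite by (5) and Cauchy–Schwarz. View $F$ as a multilinear polynomial. Then
$$\mathbb E[\psi^\gamma h\mid X]=\partial_\gamma F(X).$$
For a monomial $X^\alpha$, the moment–cumulant relation reads
$$\mathbb E[X_eX^\alpha]=\sum_{\gamma\subseteq\alpha}\kappa_\gamma\,\mathbb E X^{\alpha\setminus\gamma}.$$
Every monomial of $F$, together with $e$, spans at most $k$ vertices. Hence $\mathbb E[X_eh]=\mathbb E[u_eh]$, and so
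$$\mathbb E[X_ef_e]=\mathbb E[u_ef_e].\tag{9}$$

Given $X$, the variables $\psi_g$ are independent and centered, so the $\psi^\gamma$ are orthogonal. For $\gamma\in\Gamma_s$, (5) and (7) give
$$\mathbb E(\psi^\gamma)^2\le\sum_{\beta\subseteq\gamma}\chi_0^{\,s-|\beta|}\chi_1^{|\beta|}M(\beta)\le C^sn^{\sigma_1s}.$$
Multiplying the two bounds of Lemma 4, we obtain
$$\mathbb Eu_e^2\le\frac C{n^2}+\frac1n\sum_{s=1}^{k^2}(Cs)^{Cs}n^{-(\sigma_2-\sigma_1)s}.$$
If $k\le n^\delta$ and $\delta$ is small enough, the right side is $O(n^{-1-c''})$, where $c''=(\sigma_2-\sigma_1)/2$.

Sum (9) over the at most $n^2$ free pairs, apply Cauchy–Schwarz, and remove the conditioning. These pairs contribute at most $Cn^{(1-c'')/2}(\mathbb E\|f\|^2)^{1/2}$. Adding (6) and decreasing $\delta$ proves (2). The bound on $R_f$ follows by completing the square, and the bound on $\mathcal L(f)$ follows by integration. ∎

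### A.5 Proof of Theorem 4

Put $\varphi(y)=\log\mathbb E\exp\langle X,y\rangle$. Since $|X|$ is constant, $m_t=\nabla\varphi=:m$ does not depend on $t$. Moreover $\|m\|^2\le|H|$, and the function
$$q:=\operatorname{tr}\nabla^2\varphi=|H|-\|m\|^2$$
takes values in $[0,|H|]$. Itô's formula gives
$$\mathbb E\varphi(Y_{t_2})-\mathbb E\varphi(Y_{t_1})=\int_{t_1}^{t_2}\mathbb E\big[(\|m\|^2+q/2)(Y_t)\big]dt,$$
$$\mathbb E\varphi(\widehat Y_{t_2})-\mathbb E\varphi(\widehat Y_{t_1})=\int_{t_1}^{t_2}\mathbb E\big[(\langle m,f_t\rangle+q/2)(\widehat Y_t)\big]dt .$$

Let $d$ be the supremum in the theorem. For $t\in[t_1,t_2]$, a maximal coupling shows that
$$|\mathbb Eg(\widehat Y_t)-\mathbb Eg(Y_t)|\le\sqrt d\,\big(\|g(\widehat Y_t)\|_{L^2}+\|g(Y_t)\|_{L^2}\big).$$
For $g=\langle m,f_t\rangle+q/2$, both norms are $O(n)$ by the energy assumption.

For $g=\varphi$, both norms are $O(n\log n)$. To see this, note that $|\varphi(B_t)|$ is at most the largest absolute value of at most $n!$ centered Gaussians of variance $t|H|$. Also, $\varphi$ is $\sqrt{|H|}$-Lipschitz, and each accumulated drift has $L^2$ norm $O(t\sqrt n)$.

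Subtracting the two Itô identities therefore gives
$$\int_{t_1}^{t_2}\mathbb E\big[(\|m\|^2-\langle m,f_t\rangle)(Y_t)\big]dt\le C\sqrt d\;n\log n.\tag{10}$$
By (2), $\mathbb E\langle m(Y_t),f_t(Y_t)\rangle=\mathbb E\langle X,f_t(Y_t)\rangle\le o(n)$. By (1) and monotonicity, $\tau R_m(\tau)\le\log(n!)/\log n\le n$. Thus, for $t\ge t_1$,
$$\mathbb E\|m(Y_t)\|^2=|H|-R_m(\tau)\ge(b-1/\tau_1)\,n .$$
The left side of (10) is at least a positive constant times $n\log n$, so $d$ is bounded below. ∎

### A.6 Proofs of the Corollaries

**Corollary 1.** A graph on $v$ vertices that excludes a fixed minor has a balanced vertex separator of size $O(\sqrt v)$ [19]. Applying this recursively removes $O(n/\sqrt k)$ vertices and leaves components of size at most $k$. With bounded degree, the graph is therefore $(Ck^{-1/2},k)$-hyperfinite. Apply Theorem 2. ∎

**Corollary 2.** In case 1, fix $\xi\in(0,1)$. A connected subgraph on $v$ vertices with more than $(1+\xi)(v-1)$ edges contains a cycle. So $v\ge c\log n$, and its average degree is at least $2+\xi$ for large $n$. By the irregular Moore bound [20], a graph of average degree at least $2+\xi$ and girth $g$ has at least $(1+\xi)^{\lfloor g/2\rfloor-1}$ vertices. Hence $a_K(H)\le1+\xi$ for $K$ a fixed positive power of $n$.

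Theorem 3 now gives the lower bound, on letting $\xi\to0$ and $\tau_0\to1$. The entrywise rule $f^{(2)}$, with $J=1$, gives the upper bound by Theorem 2.

In case 2, almost every $H$ has two standard properties. For some $c>0$, every set of $v\le cn$ vertices spans at most $5v/4$ edges [21]. Every set of $v\le5$ vertices spans at most $v$ edges [22]. Together they give $a_{cn}(H)\le3/2$. Apply Theorem 3 and let $\tau_0\to2/3$.

In both cases, $a_K(H)\le\Delta/2$ for some $K\to\infty$. Let $F\subseteq H$. A component $F_i$ with at most $K$ vertices has rank at least $2|F_i|/\Delta$, and a larger one has rank at least $2|F_i|/\Delta-1$. Hence $\Phi_H(2/\Delta)\ge n-n/K$.

The function $\Phi_H$ is concave, nondecreasing, and at most $\min\{\tau|H|,n\}$. It therefore equals this minimum up to $o(n)$. Theorem 1, identity (1) and the monotonicity of $R_m$ give the remaining claims. ∎

**Corollary 3.** If the sequence is hyperfinite, Theorem 2 applies. For the converse, we use two classical facts about the graphs in the statement, and include their proofs. Write $\partial U$ for the edge boundary of a vertex set $U$.

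*(a) If $1\le|U|\le K$ and $|\partial U|\le\eta|U|$, then $H$ is $(\eta,K)$-hyperfinite.*

Take independent uniform automorphisms $g_1,g_2,\dots$, and assign each vertex to the first $g_iU$ that contains it. An edge $e$ is cut only if the first translate meeting it contains exactly one endpoint. This has probability at most $\mathbb P(e\in\partial(g_1U))\,n/|U|$. The expected number of cut edges is thus at most $n|\partial U|/|U|\le\eta n$.

*(b) If $2\le|U|\le n/2$, then $|\partial U|\ge\Delta+1$.*

A connected vertex-transitive graph of degree $\Delta$ is $\Delta$-edge-connected [23]. Let $U$ be a smallest counterexample, so that $|\partial U|=\Delta$. From $|U|(\Delta-|U|+1)\le\Delta$ we get $|U|\ge\Delta\ge3$.

Suppose that a distinct translate $U'$ meets $U$. The cut inequalities
$$|\partial(U\cap U')|+|\partial(U\cup U')|\le2\Delta,\qquad|\partial(U\setminus U')|+|\partial(U'\setminus U)|\le2\Delta$$
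force both $U\cap U'$ and $U\setminus U'$ to have boundary of size $\Delta$. By minimality both are singletons, which contradicts $|U|\ge3$.

So the translates of $U$ partition $V$, and each vertex of $U$ has the same positive number of outside neighbours. This forces $|U|=\Delta$, with one outside neighbour per vertex. Then $U$ is a $\Delta$-clique, a contradiction.

Now suppose that the sequence is not hyperfinite. There is $\eta\in(0,1)$ such that, for every $K$, infinitely many $H_n$ are not $(\eta,K)$-hyperfinite. For these graphs, with $n\ge2K$ and $2\le|U|\le K$, facts (a) and (b) give
$$|\partial U|-\Delta\ge\frac{|\partial U|}{\Delta+1}\ge\frac{\eta|U|}{\Delta+1}.$$
Since $2e(U)=\Delta|U|-|\partial U|$, it follows that
$$a_K(H_n)\le a:=\frac\Delta2-\frac\eta{2(\Delta+1)}.$$
Fix $\tau_0\in(2/\Delta,1/a)$. For each $k$, apply Theorem 3 with $K\ge C_0k$, and use $\mathcal L(m)\le n\log n$. This gives
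$$\limsup_n\operatorname{gap}_k(H_n)\ge\tau_0\Delta/2-1>0,$$
and the bound does not depend on $k$. ∎
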